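# The Two-User Fading Broadcast Channel with Exchangeable Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-user Gaussian fading broadcast channel, with state known only to the receivers, when the fades are independent between frames but dependent within a frame. The fades in a frame are assumed to be exchangeable and to take at most two adjacent values from a finite list. Their law is otherwise arbitrary. We derive an explicit polytope that contains the capacity region and lies within 4.25 bits per symbol of it. The same polytope is the exact capacity region of the corresponding erasure channel over large enough alphabets. It is also the degrees-of-freedom region for isotropic multi-antenna fading with random rank and a finite logarithmic moment. The Körner–Marton and UV bounds do not give these results: with three on–off fades per frame, their gap to capacity can grow without bound with the power.

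## I. Introduction

In the Gaussian fading broadcast channel, each of two receivers knows its own fades, while the transmitter knows only their distribution. The channel is in general not degraded, and its capacity region is open. Jafarian and Vishwanath [1] bound this region by relaxing the Körner–Marton outer bound. They treat the output entropy as a function of the fade, constrain it by the concavity in Costa's entropy power inequality, and allow "virtual" fades of zero probability. They attribute the remaining difficulty to the lack of a full description of the entropy functions that can occur.

We ask whether this is the only difficulty. If concavity along the fade axis were a complete description, would the Körner–Marton bound be the capacity region? If not, what would be?

For independent fades, that bound is within a constant of capacity [2], [3]. The situation changes once the fades are dependent. Take frames of three symbols. Receiver 1 hears a uniformly chosen subset of odd size, and Receiver 2 a uniformly chosen subset of even size. At each receiver the fades are fair on–off variables, and they are pairwise independent. Measure rates per frame at high power, in units of the capacity of one unfaded symbol. Fully independent fades would give sum capacity $3/2$. The UV bound [5] allows at least $5/3$. We show that the true value is $13/8$.

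The closest earlier result is that of Tse and Yates [2]. They find the capacity region of a layered erasure channel and approximate the Gaussian one, both for frames of length one. Kim and El Gamal [6] solve several classes with two state components. For isotropic multi-antenna fading of constant rank, time division achieves the degrees-of-freedom region [12], [13]. Pang and Honold [14] study degraded noncoherent linear operator broadcast channels. For general channels, Marton's inner bound [4] is not tight [10], and the characterization in [11] uses auxiliary alphabets of unbounded size. The classes known to us in which capacity is known although the UV bound is loose are products [7] and sums [8] of simpler channels.

Our converse gives virtual fades positive probability. It compares each real receiver with one of slightly different fading law, chosen according to the code. This is a form of the auxiliary receiver method of Gohari and Nair [9], and it also draws on the channel enhancement in [2].

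The main results are the following.

- An outer bound, with a common message, in which the two halves of the Körner–Marton bound must share each layer of the signal (Theorem 1).
- The exact capacity region of erasure channels with exchangeable layers over large enough alphabets, for all fading laws (Theorem 2). Here concavity and a per-symbol bound describe the entropy functions well enough to evaluate the Körner–Marton bound exactly, and that bound is still not tight.
- The capacity region of the Gaussian channel of Section II to within 4.25 bits per symbol (Theorem 3), and the degrees-of-freedom region for isotropic fading of random rank (Theorem 4).

We do not determine the Gaussian capacity region exactly. For frames of length one, our constant does not improve on [3].

Section II defines the channels. Section III gives the background and the outer bound. Section IV gives the coding scheme and the capacity results. The longer proofs are in the appendix.

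## II. Channel Model

Logarithms are to base 2, and rates are in bits per frame. A code maps independent uniform messages $M_0,M_1,M_2$ to $n$ frames $X^n$. Receiver $k$ must decode $(M_0,M_k)$. The capacity region $\mathcal C$ depends only on the two marginal channels.

In the Gaussian channel, a frame is a vector $X\in\mathbb R^L$, and the average power per symbol is at most $Q>0$. Receiver $k$ knows its fades $H_{k\ell}$ and observes
$$H_{k\ell}X_\ell+N_{k\ell},\qquad \ell=1,\dots,L,$$
with independent standard Gaussian noise.

The possible fades are $0=h_0<h_1<\dots<h_J$. In each frame, independently of the other frames, Receiver $k$ draws an index $S_k\in\{0,\dots,JL\}$ from an arbitrary fixed law. If $S_k=(j-1)L+r$ with $1\le r\le L$, then $r$ uniformly chosen positions have fade $h_j$ and the others have fade $h_{j-1}$. If $S_k=0$, all fades are zero.

For $L=1$ this is the channel of [1]. For general $L$ it includes every exchangeable on–off law. More generally, it includes every pair of exchangeable laws on a common set of two fade values. Frames that mix three values, or two nonadjacent values, are not covered.

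We treat this channel as one member of a family. A *layered fading channel* has, in each frame, a state $\Omega$ and observations $Z_1,\dots,Z_{JL}$. Receiver $k$ sees
$$Y_k=(S_k,\Omega,Z_1,\dots,Z_{S_k}).$$
The indices $(j-1)L+1,\dots,jL$ form *layer* $j$, which has a weight $c_j>0$. We require three properties.

- **(P1)** The channel is memoryless across frames. The variables $S_k$, $\Omega$ and $X$ are independent. Given $(X,\Omega)$, the $Z_s$ are independent of each other and of $S_k$.
- **(P2)** If $U-X-(\Omega,Z^{JL})$ is a Markov chain, then $I(X;Z_s\mid Z^{s-1},\Omega,U)$ is nonincreasing in $s$ within each layer.
- **(P3)** For every admissible input $X^n$ and every $s$ in layer $j$,
$$\frac1n\sum_{i=1}^n I(X_i;Z_{i,s}\mid Z_i^{s-1},\Omega_i)\le c_j .$$

Property (P2) is the concavity along the fade axis. It is a form of Han's inequality [18]. We use three instances. In the first two, $\Omega$ consists of independent uniform permutations $\pi_1,\dots,\pi_J$ of $\{1,\dots,L\}$.

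*Gaussian channel.* Put
$$Z_{(j-1)L+r}=\sqrt{h_j^2-h_{j-1}^2}\,X_{\pi_j(r)}+N_{jr},\qquad c_j=\frac12\log\frac{1+h_j^2Q}{1+h_{j-1}^2Q}.$$
Signal-to-noise ratios of independent Gaussian observations add, so this is equivalent to the channel above.

*Erasure channel.* The input is an array $(X_{j\ell})$ with $X_{j\ell}\in\mathbb F_{q_j}$. Put $Z_{(j-1)L+r}=X_{j,\pi_j(r)}$ and $c_j=\log q_j$. A receiver thus sees some layers in full, a random subset of the next layer, and nothing further. The case $L=1$ is the layered erasure channel of [2].

*Projection channel.* Here $J=1$, and $X\in\mathbb R^L$ obeys the same power constraint. The state $\Omega$ is a Haar orthogonal matrix with rows $\omega_r$. Put $Z_r=\omega_rX+N_r$ and $c_1=\frac12\log(1+Q)$.

**Lemma 1.** *These three channels satisfy (P1)–(P3).*

*Proof:* See the appendix.

## III. Background & Main Result

### A. Definitions and Background

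For $w\ge1$, the Körner–Marton bound [4] gives
$$R_1+wR_2\le \sup_{p(u,x)} I(X;Y_1|U)+wI(U;Y_2), \tag{1}$$
together with its mirror image. The bounds of [1] are relaxations of (1).

The UV bound [5] is at least as strong. It requires that, for some $(U,V,X)$,
$$\begin{gathered}R_1\le I(V;Y_1),\qquad R_2\le I(U;Y_2),\\ R_1+R_2\le\min\{I(U;Y_2)+I(X;Y_1|U),\ I(V;Y_1)+I(X;Y_2|V)\}.\end{gathered}\tag{2}$$
In both bounds one letter is a whole frame.

Write $F_k(s)=\Pr(S_k\ge s)$ and $F_{kj}(r)=F_k((j-1)L+r)$. For $0\le t\le L$, define
$$A_{kj}(t)=\sum_{r=1}^tF_{kj}(r),\qquad \mu_k=\sum_jc_jA_{kj}(L).$$
If $r_{kj}$ is the number of observations that Receiver $k$ gets from layer $j$, then $A_{kj}(t)=\mathbb E\min(r_{kj},t)$. For the Gaussian and erasure channels, $\mu_k$ is the single-user capacity. With $k'$ denoting the other user, put
$$\Delta_{kj}(w)=\max_{0\le t\le L}\big[A_{kj}(t)-wA_{k'j}(t)\big]\ge0 .$$

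For each layer $j$, let $\alpha_j$ be a probability distribution on the pairs $(k,t)\in\{1,2\}\times\{0,\dots,L\}$. Set
$$P_k=\sum_{j,t}c_j\alpha_j(k,t)A_{kj}(t),\qquad B_k=\mu_k-\sum_{j,l,t}c_j\alpha_j(l,t)A_{kj}(t).$$
Let $\mathcal R(c)$ be the polytope of nonnegative triples that satisfy, for some $\alpha_1,\dots,\alpha_J$,
$$R_0+(R_1-P_1)^++(R_2-P_2)^+\le\min(B_1,B_2). \tag{3}$$

For $\mathbf w=(w_0,w_1,w_2)\ge0$, let $\bar w=\max(w_0,w_1,w_2)$. The maximum of $\mathbf w\cdot\mathbf R$ over $\mathcal R(c)$ is
$$\Lambda_c(\mathbf w)=\max_\alpha\big[\bar w\min(B_1,B_2)+w_1P_1+w_2P_2\big]
=\min_{\substack{\lambda_1,\lambda_2\ge0\\ \lambda_1+\lambda_2=\bar w}}\ \sum_jc_j\Psi_j(\lambda), \tag{4}$$
where the second equality is the minimax theorem and
$$\Psi_j(\lambda)=\max_{k,t}\Big[w_k\sum_{r\le t}F_{kj}(r)+\sum_{r>t}\big(\lambda_1F_{1j}(r)+\lambda_2F_{2j}(r)\big)\Big]. \tag{5}$$

### B. Main Result

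**Theorem 1.** *For every achievable triple of a layered fading channel, there are $\theta_1,\dots,\theta_J\in[0,1]$ such that, for all $w\ge1$,*
$$R_1+w(R_0+R_2)\le w\mu_2+\sum_jc_j\,\theta_j\,\Delta_{1j}(w), \tag{6}$$
$$R_2+w(R_0+R_1)\le w\mu_1+\sum_jc_j\,(1-\theta_j)\,\Delta_{2j}(w). \tag{7}$$
*Moreover, $\mathcal C\subseteq\mathcal R(c)$.*

*Proof:* See the appendix.

**Remark 1.** By (P2), (P3) and summation by parts, the right side of (1) is at most $w\mu_2+\sum_jc_j\Delta_{1j}(w)$. For the erasure channels of Theorem 2, a uniform input attains this value when $U$ specifies a suitable coset of an MDS code in each layer. So for those channels the Körner–Marton bound is exactly (6) with $\theta_j=1$, together with (7) with $\theta_j=0$. The content of Theorem 1 is that the same $\theta_j$ must serve both inequalities.

**Corollary 1.** *The largest value of $R_0+R_1+R_2$ on $\mathcal R(c)$ is*
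$$\max_{\theta\in[0,1]^J}\min\Big\{\mu_2+\sum_jc_j\theta_j\Delta_{1j}(1),\ \mu_1+\sum_jc_j(1-\theta_j)\Delta_{2j}(1)\Big\}.$$
*If $J=1$, $\Delta_k=\Delta_{k1}(1)$ and $\Delta_1+\Delta_2>0$, this equals*
$$c_1\,\frac{\Delta_1\mathbb ES_1+\Delta_2\mathbb ES_2+\Delta_1\Delta_2}{\Delta_1+\Delta_2}.$$

*Proof:* For unit weights,
$$\Psi_j=\lambda_1A_{1j}(L)+\lambda_2A_{2j}(L)+\max\{\lambda_2\Delta_{1j}(1),\lambda_1\Delta_{2j}(1)\}.$$
Apply the minimax theorem to (4). For $J=1$, equate the two terms of the minimum. The solution lies in $[0,1]$ because $\Delta_k\ge\mathbb ES_k-\mathbb ES_{k'}$. ∎

**Remark 2.** In the odd–even example, $F_1=(1,\frac14,\frac14)$ and $F_2=(\frac34,\frac34,0)$. Hence $\mathbb ES_k=\frac32$ and $\Delta_k=\frac14$, and Corollary 1 gives $\frac{13}8c_1$.

The idea of the converse can be seen here. Receiver 1 has only the indices 1 and 3. Consider two virtual receivers, obtained by moving probability $\frac14$ from index 1 to index 0 or to index 2. The first bounds the advantage of user 1, and the second bounds that of user 2. Concavity shows that the two bounds cannot both be large.

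## IV. Achievable Scheme

We use superposition coding with rate splitting, a special case of Marton's bound [4]. Suppose $V_1$ and $V_2$ are independent given $W$, and $X$ is a function of $(W,V_1,V_2)$ that meets the power constraint, if there is one. Then all nonnegative triples with
$$R_0+\sum_{k=1}^2\big(R_k-I(V_k;Y_k|W)\big)^+\le\min_kI(W;Y_k) \tag{8}$$
are achievable.

For the erasure channel, draw a label $(k,t)\sim\alpha_j$ independently for each layer $j$. Send in that layer the sum of two independent vectors. One is uniform on $\mathbb F_{q_j}^L$. The other is a uniform codeword of an MDS code of dimension $t$. The variable $W$ consists of all labels and all the uniform vectors. The variable $V_k$ consists of the codewords whose label names user $k$.

This is randomized time division [15] within each layer, with cosets used as in the wiretap channel of type II [16].

**Theorem 2.** *Consider the erasure channel with $q_j\ge L$ for every $j$, or with $L\le3$. For all laws of $S_1$ and $S_2$, the capacity region is $\mathcal R(c)$.*

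*Proof:* MDS codes of length $L$ exist in every dimension. Use Reed–Solomon codes if $q_j\ge L$, and the trivial, repetition and parity-check codes if $L\le3$. Any $r$ coordinates of a uniform codeword of dimension $t$ have entropy $c_j\min(r,t)$.

The input is uniform, and the layers are independent. Therefore $I(X;Y_k)=\mu_k$, $I(X;Y_k|W)=\mu_k-B_k$ and $I(V_k;Y_k|W)=P_k$. So (8) becomes (3). The converse is Theorem 1. ∎

**Corollary 2.** *Let $X\in\mathbb F_q^{L\times T}$ with $T\ge L$. Let Receiver $k$ observe $(\mathbf H_k,\mathbf H_kX)$, where the $L\times L$ matrices $\mathbf H_k$ are i.i.d. over time and uniform given their rank $S_k$. Then the capacity region is $\mathcal R(c)$ with $J=1$ and $c_1=T\log q$.*

*Proof:* Take $\Omega$ uniform among invertible matrices, with rows $\omega_r$, and put $Z_r=\omega_rX$. This gives an equivalent channel, and (P1)–(P3) hold as in Lemma 1.

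By [17], there is a linear space of $q^{Tt}$ matrices whose nonzero members have rank at least $L-t+1$. Multiplication by any $t$ independent rows is injective on this space, and hence bijective onto $\mathbb F_q^{t\times T}$. So $r$ independent rows reveal exactly $c_1\min(r,t)$ bits. Use this space in place of the MDS code. ∎

For the Gaussian channel we place the layers in the binary expansion of the input, following [2].

**Theorem 3.** *For the Gaussian channel of Section II, $\mathcal C\subseteq\mathcal R(c)$. Conversely, if $(R_0,R_1,R_2)\in\mathcal R(c)$, then the triple with coordinates $(R_i-4.25L)^+$ is achievable.*

*Proof:* See the appendix.

The gap is 4.25 bits per symbol. It does not depend on $L$, $J$, $Q$, the fade values or their laws.

**Corollary 3.** *Consider the odd–even example.*

1. *For the erasure channel, the sum capacity is $\frac{13}8c_1$, while the UV bound contains $(\frac23c_1,c_1)$.*
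2. *For the Gaussian channel, the sum capacity is $\frac{13}8c_1+O(1)$ as $Q\to\infty$, while the UV bound allows the sum rate $\frac53c_1-O(1)$.*

*Proof:* The capacity statements follow from Remark 2 and Theorems 2 and 3.

For the erasure channel, let $X$ be uniform. With probability $\frac23$, let $U$ be the coset of the repetition code that contains $X$, and otherwise let $U=X$. Define $V$ in the same way with the parity-check code. In units of $c_1$,
$$I(X;Y_1|U)=I(V;Y_1)=\tfrac23,\qquad I(U;Y_2)=I(X;Y_2|V)=1.$$
So (2) holds at $(\frac23c_1,c_1)$.

For the Gaussian channel, use the same variables over $\mathbb F_{2^b}$ with $b=\lfloor c_1\rfloor$. By (17) in the appendix, each of the four informations falls by at most a constant. ∎

Thus no relaxation of (1) or (2) is within a constant of capacity on this class of channels.

**Theorem 4.** *Let $X\in\mathbb R^L$ have average power at most $Q$ per coordinate. Let Receiver $k$ observe $(\mathbf H_k,\mathbf H_kX+N_k)$, where $N_k$ is standard Gaussian. Assume that:*

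- *the matrices $\mathbf H_k$ are i.i.d. over time;*
- *their law is invariant under right multiplication by orthogonal matrices;*
- $\mathbb E\log(1+\|\mathbf H_k\|^2)<\infty$.

*Put $S_k=\operatorname{rank}\mathbf H_k$. As $Q\to\infty$, the region $\mathcal C/(\frac12\log Q)$ converges to $\mathcal R(c)$ with $J=1$ and $c_1=1$.*

*Proof:* See the appendix.

For example, take three transmit antennas and the rank laws of Remark 2. The channel then has $13/8$ degrees of freedom, while time division gives $3/2$.

## Appendix

We repeatedly use the following standard fact. If $(A,B)-(X,\Omega)-D$ is a Markov chain, then
$$I(X;D\mid A,B,\Omega)\le I(X;D\mid A,\Omega). \tag{9}$$

### Proof of Lemma 1

Property (P1) holds by construction. If $s$ and $s+1$ lie in one layer, then
$$I(X;Z_{s+1}|Z^s,\Omega,U)\le I(X;Z_{s+1}|Z^{s-1},\Omega,U)=I(X;Z_s|Z^{s-1},\Omega,U).$$
The inequality is (9). The equality holds because exchanging the two corresponding entries of $\pi_j$, or the two rows of $\Omega$, preserves the law of $\Omega$. This proves (P2).

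Property (P3) is immediate for the erasure channel.

For the Gaussian channel, fix $\Omega$ and suppose that $Z_s$, in layer $j$, observes a coordinate of power $P$. The earlier layers observe that coordinate at total signal-to-noise ratio $h_{j-1}^2$. Its linear estimate therefore has mean square error at most $P/(1+h_{j-1}^2P)$. By (9) and the Gaussian maximum entropy bound, the information in (P3) is at most
$$\frac12\log\frac{1+h_j^2P}{1+h_{j-1}^2P}.$$
This is increasing and concave in $P$. Average over the uniform position and over the frames.

For the projection channel, use $\mathbb E(\omega_rX)^2=\mathbb E\|X\|^2/L$ and Jensen's inequality. ∎

### Proof of Theorem 1

Fix a code of rates $(R_0,R_1,R_2)$, and let $\epsilon$ satisfy
$$H(M_0,M_k\mid Y_k^n)\le n\epsilon,\qquad k=1,2. \tag{10}$$

A *tail* is a nonincreasing function $T:\{1,\dots,JL\}\to[0,1]$. Its restriction to layer $j$ is written $T_j(r)$. Let $Y_T^n$ be the output of a receiver whose i.i.d. index satisfies $\Pr(S\ge s)=T(s)$. Define
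$$f_k(T)=\frac1nI(X^n;Y_T^n\mid M_0,M_k).$$
Also define
$$m_k(s)=\frac1n\sum_{i=1}^nI\big(X_i;Z_{i,s}\mid Z_i^{s-1},\Omega_i,\,Y_{k,\sim i},M_0,M_k\big),$$
where $Y_{k,\sim i}$ collects the outputs of Receiver $k$ in all frames other than $i$. These are extrinsic information functions in the spirit of [19].

Write $c(s)=c_j$ for $s$ in layer $j$. By (P2), (P3) and (9), $m_k$ is nonincreasing within each layer and $0\le m_k(s)\le c(s)$.

The next lemma bounds the effect of changing a fading law.

**Lemma 2.** *The following statements hold, as do their mirror images.*

*(a) If $T\ge F_2$ is a tail, then*
$$f_2(T)-f_2(F_2)\le\sum_s\big(T(s)-F_2(s)\big)m_2(s).$$

*(b) If $T\le F_1$ is a tail, then*
$$f_2(F_1)-f_2(T)\le\sum_s\big(F_1(s)-T(s)\big)\big(c(s)-m_1(s)\big)+\epsilon.$$

*(c) For any tails $T,T'$ and any $w\ge1$,*
$$f_2(T)-wf_2(T')\le\sum_jc_j\max_{0\le t\le L}\sum_{r\le t}\big(T_j(r)-wT'_j(r)\big).$$

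*Proof.* In (a) and (b), couple the two indices so that $S_i^-\le S_i^+$, independently across frames. Let $O_i$ be the observations up to $S_i^-$, and let $D_i$ be the further observations up to $S_i^+$. All informations in these two parts are conditioned on all indices and all states $\Omega_i$. These variables are independent of the messages, and the conditioning does not change the values of $f_2$.

The probability that observation $s$ belongs to $D_i$ is the difference of the two tails at $s$. The pair $(S_i^-,S_i^+)$ is independent of the input, the observations and the other frames.

(a) Here $O^n$ is the output of Receiver 2. By the chain rule and (9),
$$n[f_2(T)-f_2(F_2)]=I(X^n;D^n|O^n,M_0,M_2)\le\sum_iI(X_i;D_i|O^n,M_0,M_2).$$
Expanding each $D_i$ one observation at a time turns the last sum into $n\sum_s(T(s)-F_2(s))m_2(s)$.

(b) Here $(O^n,D^n)$ is the output of Receiver 1. Given $(M_0,M_2)$, the input is a function of $M_1$. Using this and (10),
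$$\begin{aligned}
n[f_2(F_1)-f_2(T)]&=I(X^n;D^n|O^n,M_0,M_2)\\
&\le H(M_1|O^n,M_0)\\
&\le I(M_1;D^n|O^n,M_0)+n\epsilon\\
&=I(X^n;D^n|O^n,M_0)-I(X^n;D^n|O^n,M_0,M_1)+n\epsilon .
\end{aligned}$$
By (9) and (P3), the first information in the last line is at most
$$\sum_iI(X_i;D_i|O_i)\le n\sum_s\big(F_1(s)-T(s)\big)c(s).$$
By the chain rule and (9), the second is at least
$$\sum_iI(X_i;D_i|O^n,D_{\sim i},M_0,M_1)=n\sum_s\big(F_1(s)-T(s)\big)m_1(s).$$

(c) This is the usual Körner–Marton argument. Let $Y^n=Y_T^n$ and $\tilde Y^n=Y_{T'}^n$ be independent given $X^n$, and put $U_i=(M_0,M_2,Y^{i-1},\tilde Y_{i+1}^n)$. Replacing $\tilde Y_i$ by $Y_i$ one frame at a time gives
$$n[f_2(T)-f_2(T')]=\sum_i\big[I(X_i;Y_i|U_i)-I(X_i;\tilde Y_i|U_i)\big].$$
The chain rule and (9) give $nf_2(T')\ge\sum_iI(X_i;\tilde Y_i|U_i)$. Since $w\ge1$, it follows that
$$f_2(T)-wf_2(T')\le\sum_s\big(T(s)-wT'(s)\big)\bar m(s),$$
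where $\bar m(s)=\frac1n\sum_iI(X_i;Z_{i,s}|Z_i^{s-1},\Omega_i,U_i)$. On layer $j$, the function $\bar m$ is nonincreasing and takes values in $[0,c_j]$. Summation by parts on each layer proves (c). ∎

We next choose $\theta_j$. Say that position $r$ of layer $j$ has *type 1* if $F_{1j}(r)>F_{2j}(r)$, and *type 2* otherwise. A *cut* is a $t\in\{1,\dots,L-1\}$ such that positions $t$ and $t+1$ have different types.

If a layer has no cut, set $\theta_j=1$ when its positions have type 1, and $\theta_j=0$ otherwise. In the first case $\Delta_{2j}(w)=0$ for all $w\ge1$. In the second case $\Delta_{1j}(w)=0$ for all $w\ge1$.

For a layer with a cut, put $u_k(r)=m_k((j-1)L+r)/c_j$. These functions are nonincreasing and take values in $[0,1]$.

**Lemma 3.** *If layer $j$ has a cut, there are a cut $\tau_j$ and a number $\theta_j\in[0,1]$ such that every position $r$ satisfies the corresponding inequality below.*

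| | $r\le\tau_j$ | $r>\tau_j$ |
|---|---|---|
| type 1 | $1-u_1(r)\le\theta_j$ | $u_2(r)\le\theta_j$ |
| type 2 | $1-u_2(r)\le1-\theta_j$ | $u_1(r)\le1-\theta_j$ |

*Proof.* Let the cuts be $t_1<\dots<t_p$, and put $t_0=0$ and $t_{p+1}=L$. By monotonicity, the cuts at which $u_1+u_2>1$ are $t_1,\dots,t_a$ for some $0\le a\le p$.

The positions $t_a+1,\dots,t_{a+1}$ all have one type. The table is symmetric under exchanging the users and replacing $\theta_j$ by $1-\theta_j$, so we may assume that this is type 1.

Define $x=u_2(t_a)$ if $a\ge1$, and $y=1-u_1(t_{a+1})$ if $a<p$. At least one of these is defined. Let $\theta_j$ be the smallest of those defined.

If $\theta_j=x$, take $\tau_j=t_a$. For $r\le t_a$ we have $1-u_1(r)\le1-u_1(t_a)<x$. For $r>t_a$ we have $u_2(r)\le x$.

Otherwise $\theta_j=y$, and we take $\tau_j=t_{a+1}$. For $r\le t_{a+1}$ we have $1-u_1(r)\le y$. For $r>t_{a+1}$ we have $u_2(r)\le u_2(t_{a+1})\le y$. This proves the first row.

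A type 2 position with $r\le\tau_j$ satisfies $r\le t_a$, so $u_2(r)\ge x\ge\theta_j$. A type 2 position with $r>\tau_j$ satisfies $r>t_{a+1}$, so $u_1(r)\le1-y\le1-\theta_j$. This proves the second row. ∎

The numbers $\theta_j$ and $\tau_j$ depend on the code but not on $w$. We now construct the virtual fading laws.

**Lemma 4.** *Fix $w\ge1$. There are functions $\psi_j\ge0$ on $\{1,\dots,L\}$, equal to zero for layers without a cut, with the following properties.*

*(i) In each layer with a cut, $\psi_j$ is supported on type 1 positions, $\sum_r\psi_j(r)=\Delta_{1j}(w)$, and*
$$\sum_{r\le t}\big(F_{1j}(r)-wF_{2j}(r)-\psi_j(r)\big)\le0\quad\text{for all }t.$$

*(ii) The functions $T^-$ and $T^+$ defined by*
$$T_j^-(r)=F_{1j}(r)-\psi_j(r)\mathbf 1\{r\le\tau_j\},\qquad T_j^+(r)=F_{2j}(r)+\frac{\psi_j(r)}w\mathbf 1\{r>\tau_j\}$$
*are tails. In layers without a cut they are understood to equal $F_{1j}$ and $F_{2j}$.*

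*Proof.* Fix a layer with a cut and drop the subscript $j$. Put
$$\phi=F_1-wF_2,\qquad \Phi(t)=\sum_{r\le t}\phi(r),\qquad \Pi(t)=\max_{0\le t'\le t}\Phi(t').$$
A *run* is a maximal interval $\{l,\dots,e\}\subseteq\{1,\dots,L\}$ on which $\phi>0$. Its positions have type 1, so it lies entirely on one side of $\tau$. On each run define
$$\psi=\kappa\phi,\qquad\text{where}\quad \kappa=\frac{\Pi(e)-\Pi(l-1)}{\Phi(e)-\Phi(l-1)}.$$
Put $\psi=0$ elsewhere. Since $\Pi(e)=\max\{\Pi(l-1),\Phi(e)\}$ and $\Pi(l-1)\ge\Phi(l-1)$, we have $0\le\kappa\le1$.

The function $\Pi$ increases only on runs. Hence $\sum_{r\le t}\psi(r)=\Pi(t)\ge\Phi(t)$ whenever $t$ is outside the runs or at the end of one. In particular, $\sum_r\psi(r)=\Pi(L)=\Delta_{1j}(w)$. Within a run, the partial sums of $\phi-\psi$ are nondecreasing, so they are bounded by their value at its end. This proves (i).

On a run to the left of $\tau$, we have $T^-=(1-\kappa)F_1+\kappa wF_2$. This is nonincreasing and lies between $wF_2$ and $F_1$. The index just before the run, if there is one, is unmodified, because $T^-$ is never modified at the last position of a layer. So $T^-$ does not increase on entering the run. Since $e\le\tau<L$, we have $\phi(e+1)\le0$, and
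$$T^-(e)\ge wF_2(e)\ge wF_2(e+1)\ge F_1(e+1)=T^-(e+1).$$

On a run to the right of $\tau$, we have $wT^+=(1-\kappa)wF_2+\kappa F_1$. This is also nonincreasing and lies between $wF_2$ and $F_1$. The index just after the run, if there is one, is unmodified, because $T^+$ is never modified at the first position of a layer. So $T^+$ does not increase on leaving the run. Since $l>\tau\ge1$, we have $\phi(l-1)\le0$, and
$$wT^+(l-1)=wF_2(l-1)\ge F_1(l-1)\ge F_1(l)\ge wT^+(l).$$
Both functions take values in $[0,1]$. This proves (ii). ∎

Now write
$$f_2(F_1)-wf_2(F_2)=\big[f_2(F_1)-f_2(T^-)\big]+\big[f_2(T^-)-wf_2(T^+)\big]+w\big[f_2(T^+)-f_2(F_2)\big].$$
Apply parts (b), (c) and (a) of Lemma 2 to the three brackets, in that order.

A layer with a cut contributes nothing to the middle bracket, by Lemma 4(i). By Lemma 3, its contribution to the other two is
$$c_j\sum_{r\le\tau_j}\psi_j(r)\big(1-u_1(r)\big)+c_j\sum_{r>\tau_j}\psi_j(r)u_2(r)\le c_j\theta_j\Delta_{1j}(w).$$
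A layer without a cut contributes only to the middle bracket. Its contribution is $c_j\Delta_{1j}(w)$, which equals $c_j\theta_j\Delta_{1j}(w)$ by the choice of $\theta_j$. Therefore
$$f_2(F_1)-wf_2(F_2)\le\sum_jc_j\theta_j\Delta_{1j}(w)+\epsilon. \tag{11}$$

By (10) and the independence of the messages,
$$R_1\le\tfrac1nI(M_1;Y_1^n|M_0,M_2)+\epsilon\le f_2(F_1)+\epsilon. \tag{12}$$
By (10), together with the bound $I(X^n;Y_2^n)\le n\mu_2$ that follows from (P3),
$$R_0+R_2\le\tfrac1nI(M_0,M_2;Y_2^n)+\epsilon\le\mu_2-f_2(F_2)+\epsilon. \tag{13}$$
Combining (11)–(13) gives
$$R_1+w(R_0+R_2)\le w\mu_2+\sum_jc_j\theta_j\Delta_{1j}(w)+(w+2)\epsilon. \tag{14}$$

Positions with $F_{2j}>wF_{1j}$ have type 2. So the same construction with the users exchanged, using the second row of Lemma 3, gives the mirror image of (14) with $1-\theta_j$ in place of $\theta_j$.

Along a reliable sequence of codes, Fano's inequality allows $\epsilon\to0$. Passing to a subsequence on which the $\theta_j$ converge proves (6) and (7). By compactness, they extend to the closure of the achievable set.

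It remains to compare with $\mathcal R(c)$. Fix $\mathbf w\ge0$ and $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=\bar w$. Put $x_k=(w_k-\lambda_k)^+$, so that $x_1\le\lambda_2$ and $x_2\le\lambda_1$.

If $x_1>0$, multiply (14), taken at $w=\lambda_2/x_1$, by $x_1$. If $x_1=0$, use (13) instead. In both cases,
$$x_1R_1+\lambda_2(R_0+R_2)\le\lambda_2\mu_2+\sum_jc_j\theta_j\max_t\big[(w_1-\lambda_1)A_{1j}(t)-\lambda_2A_{2j}(t)\big]+3\lambda_2\epsilon .$$
Add the mirror inequality. The left side of the sum is at least $\mathbf w\cdot\mathbf R$. On the right, bound each convex combination of two maxima by the larger one. This gives $\sum_jc_j\Psi_j(\lambda)+3\bar w\epsilon$. Minimizing over $\lambda$,
$$\mathbf w\cdot\mathbf R\le\Lambda_c(\mathbf w)+3\bar w\epsilon. \tag{15}$$
The set $\mathcal R(c)$ is closed, convex and closed under lowering coordinates. So letting $\epsilon\to0$ proves $\mathcal C\subseteq\mathcal R(c)$. ∎

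### Proof of Theorem 3

The outer bound is Theorem 1. For achievability, put
$$d_j=\big\lfloor\tfrac12\log(1+h_j^2Q)\big\rfloor,\qquad b_j=d_j-d_{j-1}.$$
Form each input coordinate from bits $\beta_{\ell i}$ as
$$X_\ell=\sqrt{3Q}\sum_{i=1}^{d_J}(2\beta_{\ell i}-1)2^{-i}.$$
Uniform independent bits meet the power constraint. Assign the bits $d_{j-1}+1,\dots,d_j$ to layer $j$.

Let $E_k$ consist of the fades of Receiver $k$ and the first $d_j$ bits of each coordinate whose fade is $h_j$. This is the output of an erasure channel with weights $b_j$.

*Step 1: the Gaussian output nearly determines $E_k$.* We use the dither argument of [20]. Consider a coordinate $X$ with fade $h_j$ and output $Y$. If $d_j=0$ there is nothing to estimate, so assume $d_j\ge1$.

Let $\hat X$ be the sum of the first $d_j$ terms of $X$. It lies on a grid of spacing $\delta=2\sqrt{3Q}\,2^{-d_j}$, and $\mathbb E(X-\hat X)^2\le\delta^2/12$. Also $h_j^2Q\ge4^{d_j}-1\ge\frac344^{d_j}$, so $h_j^{-2}\le\delta^2/9$.

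Let $\xi$ be independent and uniform on $[-\delta/2,\delta/2]$. The variable $\hat X+\xi-Y/h_j$ has second moment at most $\delta^2/6+\delta^2/9$. Hence
$$H(\hat X|Y)=h(\hat X+\xi|Y)-\log\delta\le\gamma:=\tfrac12\log\frac{5\pi e}{9}<1.124. \tag{16}$$
So $H(E_k|Y_k)\le L\gamma$ when the bits are uniform. For any auxiliary variables $A$ and $B$, it follows that
$$I(A;Y_k|B)\ge I(A;E_k|B)-L\gamma. \tag{17}$$

*Step 2: coding for $E_k$.* The alphabets may be too small for MDS codes. In the scheme of Section IV, replace the code of dimension $t$ by a uniformly chosen subspace $\mathcal V\subseteq\mathbb F_2^{Lb_j}$ of dimension $tb_j$. Include $\mathcal V$ in $W$. The input bits remain uniform.

The projection of $\mathcal V$ on $r$ symbols has rank at most $b_j\min(r,t)$, with equality if $r=0$ or $r=L$. Let $K$ be the kernel of the projection on $r$ symbols in the whole space. Each nonzero vector lies in $\mathcal V$ with probability at most $2^{(t-L)b_j}$, so
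$$\mathbb E|\mathcal V\cap K|\le1+2^{(t-r)b_j}\le2^{1+b_j(t-r)^+}.$$
By Jensen's inequality, the expected rank is at least $b_j\min(r,t)-1$.

In any frame, at most one layer is partly seen. So, with $B_k$ and $P_k$ computed from the weights $b_j$,
$$I(W;E_k)\ge B_k,\qquad I(V_k;E_k|W)\ge P_k-1.$$
By (8), (17) and (4),
$$\max_{\mathcal C}\mathbf w\cdot\mathbf R\ge\Lambda_b(\mathbf w)-\bar wL\gamma-(w_1+w_2)(L\gamma+1). \tag{18}$$

*Step 3: rounding.* By (5), $\Psi_j(\lambda)$ is nonincreasing in $j$ and lies in $[0,\bar wL]$. The partial sums of $c_j-b_j$ lie in $[0,1)$. Summation by parts gives
$$\sum_j(c_j-b_j)\Psi_j(\lambda)\le\bar wL$$
for every $\lambda$. Hence $\Lambda_c(\mathbf w)\le\Lambda_b(\mathbf w)+\bar wL$. Since $L(1+2\gamma)+1\le4.25L$, inequality (18) yields
$$\max_{\mathcal C}\mathbf w\cdot\mathbf R\ge\Lambda_c(\mathbf w)-4.25L\,(w_0+w_1+w_2). \tag{19}$$

Finally, let $\mathbf R\in\mathcal R(c)$, and suppose that the triple with coordinates $(R_i-4.25L)^+$ lies outside $\mathcal C$. The region $\mathcal C$ is closed, convex and closed under lowering coordinates. So some $\mathbf w\ge0$ strictly separates this triple from $\mathcal C$. We may set $w_i=0$ wherever $R_i\le4.25L$ without losing the separation. This contradicts (19). ∎

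### Proof of Theorem 4

By invariance, we may write $\mathbf H_k=\mathbf G\mathbf O$, where $\mathbf G$ has the law of $\mathbf H_k$ and $\mathbf O$ is an independent Haar matrix. Revealing both factors to the receiver gives an equivalent channel. After a singular value decomposition of $\mathbf G$, the receiver observes
$$\sigma_r\,\omega_rX+N_r,\qquad r\le S_k.$$
Here the $\sigma_r$ are the nonzero singular values, and the $\omega_r$ are rows of a Haar matrix independent of $\mathbf G$.

Let $\tilde Y_k$ be the output of the projection channel with the same rows, the same rank and independent noise $\tilde N_r$. Subtracting $\sigma_r$ times the $r$th entry of $\tilde Y_k$ from the $r$th observation leaves $N_r-\sigma_r\tilde N_r$. Hence
$$I(X^n;Y_k^n\mid\tilde Y_k^n,\mathbf G^n)\le n\,\mathbb E\sum_r\tfrac12\log(1+\sigma_r^2).$$
The expectation is finite and does not depend on $Q$.

Given $\tilde Y_k^n$, the matrices $\mathbf G^n$ are independent of the messages. So any reliable sequence of codes for the original channel satisfies (10) for the projection channel, with $\epsilon$ asymptotically bounded by a constant independent of $Q$. Dividing (15) by $\frac12\log Q$ proves the converse.

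For achievability, draw a label $(k,t)\sim\alpha_1$ and, independently, $X\sim\mathcal N(0,QI)$. Let $W$ consist of the label and the last $L-t$ coordinates of $X$. Let $V_k$ be the first $t$ coordinates, and let $V_{k'}$ be constant.

By invariance, the submatrix $\mathbf H_k^{[t]}$ formed by the first $t$ columns has rank $\min(S_k,t)$ almost surely. By dominated convergence,
$$\frac{\mathbb E\log\det\big(I+Q\,\mathbf H_k^{[t]}\mathbf H_k^{[t]\top}\big)}{\log Q}\longrightarrow\mathbb E\min(S_k,t)=A_{k1}(t).$$
After division by $\frac12\log Q$, the informations $I(W;Y_k)$ and $I(V_k;Y_k|W)$ therefore converge to $B_k$ and $P_k$. So (8) tends to (3). Together with the converse, this shows that every normalized weighted sum capacity converges to $\Lambda_c(\mathbf w)$ with $c_1=1$, which proves the theorem. ∎
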